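# A classification of symmetric matrix structures stable under inversion and diagonal shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classical families of matrices keep their structure when one adds an arbitrary diagonal matrix and inverts. They are the rank-structured matrices (quasiseparable, HSS), and the Cauchy-like matrices with the same nodes on rows and columns. We show that, for symmetric matrices over an algebraically closed field, every such structure that is visible on off-diagonal blocks of bounded size is assembled from these two.

Let $A$ be symmetric and let $D$ be a diagonal matrix of indeterminates. Suppose that every $k\times k$ off-diagonal block of $(A+D)^{-1}$ satisfies some nonzero polynomial equation. We prove that $A$ has a *displacement tree* of order at most $f(k)$. This format is HSS when the tree is binary and Cauchy-like when it is a star. Conversely, a tree of order $r$ forces an equation on every off-diagonal block of size $r+1$. The function $f$ depends neither on the dimension nor on the field, but our proof does not make it explicit.

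Under the same hypothesis, all the shifted inverses have generators of quasi-linear size, which can be applied to a vector in quasi-linear time.

**Keywords:** quasiseparable matrix, HSS, displacement rank, Cauchy-like matrix

## 1 Introduction

Fast solvers for structured matrices depend on the structure being inherited by inverses and Schur complements. Quasiseparable matrices [EG99] and HSS matrices [CGP06] have this property because inversion preserves the ranks of certain off-diagonal blocks. Pernet, Signargout and Villard [PSV23] compare the SSS, HSS and Bruhat formats for such matrices in exact arithmetic. Matrices of small displacement rank [KKM79] have the property because inversion preserves the rank of $XA-AX$. When $X$ is diagonal, both kinds of structure also survive any change of the diagonal of $A$.

A comparison of known formats leaves open whether other structures behave in this way. To ask this question we need a notion of structure that does not presuppose a format. We only require that small blocks cannot be arbitrary.

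Throughout, $K$ is an algebraically closed field of any characteristic, and $D=\operatorname{diag}(d_1,\dots,d_n)$ has indeterminate entries. For $A\in K^{n\times n}$ we write
$$G=(A+D)^{-1}.$$

**Definition 1.** A *free block of size $k$* for $A$ is a submatrix $G[I,J]$, with $I,J$ disjoint sets of $k$ indices, whose $k^2$ entries are algebraically independent over $K$.

The sets $I,J$ need not be intervals. As the diagonal varies, a free block ranges over a Zariski dense set of $k\times k$ matrices. Any other block satisfies an equation, and we assume nothing about its degree or form.

**Definition 2.** A *displacement tree* on $\{1,\dots,n\}$ consists of the following data.

- A rooted tree of index sets, called *clusters*. The root is $\{1,\dots,n\}$ and the leaves are the singletons. Each non-leaf cluster is partitioned by its two or more children.
- For each non-leaf cluster $C$, a diagonal matrix $X_C\in K^{n\times n}$. Its level sets (the maximal sets of indices with equal entries) are the children of $C$ and the complement of $C$, if nonempty.

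A matrix $A$ has *order at most $r$* on this tree if $\operatorname{rank}(X_CA-AX_C)\le r$ for every non-leaf $C$.

*Notation.* We write $[X,A]=XA-AX$, $\bar Y$ for the complement of an index set $Y$, and $\rho(Y)=\operatorname{rank}A[Y,\bar Y]$. The cost of multiplying polynomials of degree $n$ is $\mathsf M(n)$.

The *left and right spans* of a tensor $\Theta\in U\otimes U$ are the smallest subspaces $\Phi,\Psi$ with $\Theta\in\Phi\otimes\Psi$. Their common dimension is the rank of $\Theta$. We use the following fact several times.

> **(T)** If $\operatorname{rank}(\Theta+\tau\Delta)\le\operatorname{rank}\Theta$ for infinitely many scalars $\tau$, or for an indeterminate $\tau$, then $\Delta\in\Phi\otimes U+U\otimes\Psi$.

Indeed, otherwise some minor bordering the nonsingular part of $\Theta$ has a nonzero linear term in $\tau$.

### 1.1 Ranks in a shifted inverse

Let $T$ be a diagonal matrix supported on an index set $Z$. The Woodbury formula gives
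$$G(T):=(A+D+T)^{-1}=G-G[\cdot,Z]\,T\,(\mathrm{Id}+G[Z,Z]T)^{-1}\,G[Z,\cdot].\tag{1}$$
In particular, replacing $d_w$ by $d_w+t$, or differentiating with $\partial_w=\partial/\partial d_w$, has the effect
$$G_{uv}\mapsto G_{uv}-\tau G_{uw}G_{wv},\quad \tau=\frac{t}{1+tG_{ww}},\qquad\qquad \partial_wG_{uv}=-G_{uw}G_{wv}.\tag{2}$$

We use two known results. The nullity theorem [FM86] states that, for an invertible $n\times n$ matrix $M$,
$$\operatorname{rank}M^{-1}[I,J]=\operatorname{rank}M[\bar J,\bar I]+|I|+|J|-n.$$
The rank formula for mixed matrices [Mur00, §4.2] concerns a constant matrix $Q$ and a matrix $T$ whose nonzero entries are distinct indeterminates. It states that there are sets $R$ of rows and $R'$ of columns with $T[R,R']=0$ and
$$\operatorname{rank}(Q+T)=\operatorname{rank}Q[R,R']+|\bar R|+|\bar R'|.$$

**Lemma 3.** For disjoint $I,J$ we have $\operatorname{rank}G[I,J]=\min\{\rho(Y):I\subseteq Y\subseteq\bar J\}$.

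*Proof.* The nullity theorem gives $\operatorname{rank}G[Y,\bar Y]=\rho(Y)$, hence the inequality $\le$. The rank formula gives disjoint sets $R\subseteq\bar J$ and $R'\subseteq\bar I$ with
$$\operatorname{rank}(A+D)[\bar J,\bar I]=\operatorname{rank}A[R,R']+|\bar J\setminus R|+|\bar I\setminus R'|.$$
Adding an index to $R$ or $R'$ does not increase the right side. Enlarge them to a partition $(Y,\bar Y)$ with $I\subseteq Y\subseteq\bar J$. The right side becomes $\rho(Y)+n-|I|-|J|$, and the nullity theorem gives $\ge$. ∎

Following Oum and Seymour [OS06], call a set $W$ *linked* if $\rho(Y)\ge\min(|W\cap Y|,|W\setminus Y|)$ for all $Y$. By Lemma 3, $G[I,J]$ is then nonsingular for all disjoint $I,J\subseteq W$ of equal size.

### 1.2 Contributions

**Theorem 4.** There is a function $f$, independent of $n$ and $K$, such that the following holds for every symmetric $A\in K^{n\times n}$.

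1. If $A$ has no free block of size $k$, then $A$ has order at most $f(k)$ on some displacement tree.
2. If $A$ has order at most $r$ on some displacement tree, then $A$ has no free block of size $r+1$.

For example, take any set of symmetric matrices that is closed under diagonal shifts and inversion. Suppose that each $k\times k$ off-diagonal block of its members lies in a variety of dimension less than $k^2$. Then every member has a displacement tree of order at most $f(k)$. Over a field that is not algebraically closed, the theorem applies with the $X_C$ taken over the algebraic closure.

| Structure | Tree | Order at most |
|---|---|---|
| $s$-quasiseparable | non-leaf clusters $\{1,\dots,j\}$ | $2s+2$ |
| HSS with block ranks at most $s$ | binary | $4s$ |
| $\operatorname{rank}[X,A]\le r$, $X$ diagonal with distinct entries | star | $r$ |

*Table 1: Known structures as displacement trees.*

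Section 2 presents the format and proves part 2. Section 3 reduces part 1 to a statement about one large linked set, which Sections 4 and 5 prove. Section 6 treats non-symmetric matrices through a symmetric embedding.

The central argument has four steps. Differentiating an equation twice shows that $G$ is an entrywise quotient of two matrices of small rank. A third derivative shows that the poles of this quotient depend on one parameter only. Invariance under finite shifts then forces a denominator of the form $z_u-z_v$. Finally, this Cauchy-like structure extends from the linked set to all indices.

**Earlier work.** The stability of Cauchy-like kernels under diagonal perturbation and inversion is the basic property of integrable operators [IIKS90]. Rank and displacement structure have been related by approximation [Pan13] and by taking quasiseparable displacement operators [DGPRR18]. Chandrasekaran, Epperly and Govindarajan [CEG19] study further rank structures that are invariant under inversion. These works construct structures. We know of no earlier converse that starts from an arbitrary polynomial equation.

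The closest statements in spirit are two dichotomies over finite fields: the grid theorem for vertex-minors [GKMW23], and the characterization of bounded twin-width by excluded linear minors [BGOT23]. Our tree construction adapts [OS06]. The idea that many commuting rank-one directions should produce a spectral parameter is familiar from hydrodynamic reductions [FHK10], although we use no result of that theory.

## 2 Presentation of the format

Matrices in this section need not be symmetric.

### 2.1 Closure properties and special cases

**Proposition 5.** On a fixed displacement tree, the order is unchanged by transposition, inversion and addition of a diagonal matrix. It is subadditive under sums and products.

*Proof.* Diagonal matrices commute with each $X=X_C$. The other claims follow from linearity and from
$$[X,A^{\mathsf T}]=-[X,A]^{\mathsf T},\qquad [X,A^{-1}]=-A^{-1}[X,A]A^{-1},\qquad [X,AB]=[X,A]B+A[X,B].\quad ∎$$

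If $Y$ is a level set of a diagonal matrix $X$, the block $(Y,\bar Y)$ of $[X,A]$ is $A[Y,\bar Y]$ with its columns multiplied by nonzero scalars. Hence
$$\rho(Y)\le\operatorname{rank}[X,A],\tag{3}$$
and the same bound holds for $A[\bar Y,Y]$. A matrix of order $r$ on a binary tree is therefore HSS with block ranks at most $r$. Here HSS allows any binary tree and any ordering of its leaves.

Conversely, on a binary tree each $X_C$ is a combination of the identity and the projectors on the two children. The commutator of $A$ with the projector on $Y$ has rank $\operatorname{rank}A[Y,\bar Y]+\operatorname{rank}A[\bar Y,Y]$. This gives the first two rows of Table 1.

### 2.2 Generators and equations

**Lemma 6.** For every index set $U$ with $|U|\ge2$, there is a cluster $C$ such that each level set of $X_C$ contains at most $|U|/2$ elements of $U$.

*Proof.* Take a minimal cluster containing more than half of $U$. It is not a leaf. ∎

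**Proposition 7.** A matrix of order at most $r$, with $r\ge 1$, has a generator of $O(rn\log n)$ field elements. Given this generator, its product by a vector costs $O(r\,\mathsf M(n)\log^2n)$ field operations.

*Proof.* To represent $A[U,U]$, choose $X_C=\operatorname{diag}(x_i)$ by Lemma 6. Store the $x_i$ for $i\in U$ and a rank factorization of $[X_C,A][U,U]$. These determine every entry with $x_i\ne x_j$. Represent the remaining diagonal blocks recursively. The recursion has depth at most $\log_2 n$.

Applying the part with $x_i\neq x_j$ to a vector requires $r$ evaluations of the sums $\sum_{j:\,x_j\ne x_i}b_j/(x_i-x_j)$, for all $i\in U$. This is Trummer's problem [Ger88]. The sum for $i$ is the constant term of the Laurent expansion of $\sum_j b_j/(x-x_j)$ at $x_i$. After merging equal nodes, product and remainder trees give all these terms in $O(\mathsf M(|U|)\log|U|)$ operations. ∎

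By Proposition 5, the same bounds hold for every inverse $(A+D_0)^{-1}$ with $D_0$ diagonal.

*Proof of Theorem 4, part 2.* Let $I,J$ be disjoint sets of size $r+1$. Choose $X_C=\operatorname{diag}(x_i)$ by Lemma 6 for $U=I\cup J$. Since $[X_C,G]$ has rank at most $r$, the polynomial
$$\det\big((x_i-x_j)\,y_{ij}\big)_{i\in I,\,j\in J}$$
vanishes at $y=G[I,J]$. An $a\times b$ zero submatrix of $(x_i-x_j)$ has all its indices in one level set, so $a+b\le r+1$. By the Frobenius–König theorem, the polynomial is nonzero. ∎

## 3 Construction of the tree

From here to the end of Section 5, $A$ is symmetric, so $\rho(Y)=\rho(\bar Y)$. The following proposition is proved in Section 5.

**Proposition 8.** For every $k$ there is an integer $m\ge 2k$ with the following property, over every $K$. Let $A$ be symmetric with no free block of size $k$, and let $W$ be a linked set of size $m$. Then there are an integer $q<m/2$ and a diagonal matrix $X$ over $K$ such that $\operatorname{rank}[X,A]\le q$ and $X$ takes at least $q+2$ values on $W$.

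*Proof of Theorem 4, part 1.* We build the tree from the root, keeping $\rho(C)\le m$ for every cluster. Let $|C|\ge2$.

*Case 1: $\rho(C)<m$.* Split off one element of $C$. Both parts have $\rho\le m$.

Otherwise $\rho(C)=m$. Choose $W\subseteq\bar C$ indexing a basis of the columns of $A[C,\bar C]$. For every set $Y$,
$$\rho(C\cap Y)=\operatorname{rank}A[C\cap Y,\,(C\setminus Y)\cup W]\le\rho(Y)+|W\cap Y|.\tag{4}$$

*Case 2: $W$ is not linked.* Some $Y$ has $\rho(Y)<\min(|W\cap Y|,|W\setminus Y|)$. By (4), applied to $Y$ and $\bar Y$, both $C\cap Y$ and $C\setminus Y$ have $\rho<m$. They are therefore proper subsets of $C$, and we take them as children.

*Case 3: $W$ is linked.* Take $X$ and $q$ from Proposition 8, and let $Y$ be a level set of $X$. Then $\rho(Y)\le q$ by (3), and $|W\setminus Y|>q$. Since $W$ is linked, $|W\cap Y|\le q$. So (4) gives $\rho(C\cap Y)\le2q<m$. We take the nonempty sets $C\cap Y$ as children.

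On $C$, let $X_C$ take one value per child in Cases 1 and 2, and let it agree with $X$ in Case 3. On $\bar C$, give it a new constant value. The block $(C,C)$ of $[X_C,A]$ has rank at most $2m$. The two off-diagonal blocks have rank at most $m$ each, and the last block is zero. Thus $f(k)=4m$ suffices. ∎

When the structure is given by rank conditions, Case 3 can be excluded and the bound is explicit. The hypothesis below is a two-parameter form of bounded grid rank [BGOT23].

**Corollary 9.** Let $A$ be symmetric. Assume that in every inverse $(A+D_0)^{-1}$, with $D_0$ diagonal over $K$, any $k$ disjoint row intervals and $k$ disjoint column intervals define at least one block of rank at most $s$. Put $m=2k(s+1)$. Then $A$ is HSS with block ranks at most $m$. After a simultaneous permutation of rows and columns, it is quasiseparable of order at most $1+m\log_2n$.

*Proof.* Suppose a linked set of size $m$ exists, and cut it into $2k$ consecutive groups of size $s+1$. Use the first $k$ groups as rows and the others as columns. The $k^2$ corresponding minors of $G$ are nonzero, and they stay nonzero at some $D_0$. This contradicts the hypothesis. So only Cases 1 and 2 occur, and the tree is binary.

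Order the leaves so that the larger child always comes first. The prefix ending at a given leaf consists of that leaf and the first children skipped on the path to it. Each skip at least halves the cluster, so there are at most $\log_2n$ of them. ∎

## 4 Extension of a displacement equation

We show that a displacement equation on a large principal submatrix of $G$, with constant nodes, extends to the whole matrix. The first lemma is stated abstractly because we use it twice.

Let $\Omega$ be a field, $U$ an $\Omega$-vector space, and $z$ an endomorphism of $U$. Let $Z$ be a finite set, $L=\Omega(t_v:v\in Z)$ a field of rational functions, and $U_L=U\otimes_\Omega L$. Consider vectors $g_v\in U_L$, scalars $\gamma_{vw}\in L$, and a tensor $\Gamma\in U_L\otimes_LU_L$ with $\Gamma^{\mathsf T}=-\Gamma$. We write tensors as matrices in an $\Omega$-basis of $U$, and set
$$h_v=zg_v,\qquad \Delta_w=g_wh_w^{\mathsf T}-h_wg_w^{\mathsf T}.$$
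Let $E$ be the column space of $\Gamma$. Call $v$ *regular* if $g_v\notin E+zE$.

**Lemma 10.** Assume that for each $w\in Z$ the substitution $t_w\mapsto t_w+t$, with $t$ a new indeterminate, acts by
$$\Gamma\mapsto\Gamma+\tau\Delta_w,\qquad g_v\mapsto g_v-\tau\gamma_{vw}g_w,\qquad \tau=t/(1+t\gamma_{ww}).$$
Then for each regular $v$ there is a constant $x_v\in\Omega$ with $(z-x_v)g_v\in E$. Moreover, the matrix $\big((x_v-x_w)\gamma_{vw}\big)$, indexed by the regular $v,w$, has rank at most $\operatorname{rank}\Gamma$.

*Proof.* **Step 1: one shift.** The substitution is a field embedding, so $\Gamma+\tau\Delta_w$ has the same rank as $\Gamma$. By (T), $g_w$ and $h_w$ are linearly dependent modulo $E$.

Let $e=\Gamma y$ lie in $\langle g_w,h_w\rangle$. We claim that $e$ belongs to the column space of $\Gamma+\tau\Delta_w$, and that $e^{\mathsf T}y=0$ if $g_w\notin E$.

We may assume $e\ne0$. If $g_w,h_w\in E$, the new column space is contained in $E$ and has the same dimension, so it equals $E$. Otherwise $\Delta_w=pe^{\mathsf T}-ep^{\mathsf T}$ for some $p\notin E$. In a basis adapted to $E\oplus\langle p\rangle$, the tensor $\Gamma+\tau\Delta_w$ has matrix
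$$\begin{pmatrix}\Gamma&-\tau e\\ \tau e^{\mathsf T}&0\end{pmatrix},$$
with a nonsingular upper left block. This matrix is singular, so $e^{\mathsf T}y=0$. Then $(\Gamma+\tau\Delta_w)y=(1-\tau p^{\mathsf T}y)e$, which proves the claim.

**Step 2: differentiation.** If $g_v\notin E$, there is a unique $x_v\in L$ such that $h_v-x_vg_v\in E$. Write this vector as $\Gamma y_v$. With $\partial_w=\partial/\partial t_w$, the hypothesis gives $\partial_w\Gamma=\Delta_w$ and $\partial_wg_v=-\gamma_{vw}g_w$. Differentiating $h_v-x_vg_v=\Gamma y_v$ yields
$$(\partial_wx_v)\,g_v\equiv\delta_{vw}\pmod E,\qquad \delta_{vw}:=-\gamma_{vw}(h_w-x_vg_w)-\Delta_wy_v\in\langle g_w,h_w\rangle.\tag{5}$$
If also $g_w\notin E$, substituting $h_w=x_wg_w+\Gamma y_w$ gives
$$(\partial_wx_v)\,g_v\equiv\big((x_v-x_w)\gamma_{vw}-y_v^{\mathsf T}\Gamma y_w\big)\,g_w\pmod E.\tag{6}$$
For $v=w$ the right side vanishes by Step 1. Hence $\partial_wx_w=0$ whenever $g_w\notin E$.

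**Step 3: the rank bound.** Let $v$ be regular and suppose that $\partial_wx_v\ne0$. If $g_w\in E$, then (5) puts $g_v$ in $E+zE$, which is excluded. So $g_w\notin E$, and (6) gives $g_v\in Lg_w+E$. Applying $z-x_w$ shows that $(x_v-x_w)g_v\in E+zE$. Thus $x_v=x_w$, and $\partial_wx_v=\partial_wx_w=0$, a contradiction.

Therefore $\partial_wx_v=0$ for all $w$. For regular $v,w$, equation (6) now gives $(x_v-x_w)\gamma_{vw}=y_v^{\mathsf T}\Gamma y_w$, which proves the rank bound.

**Step 4: $x_v$ is constant.** This needs an argument only in positive characteristic. For regular $v$, (5) shows that $\delta_{vw}\in E\cap\langle g_w,h_w\rangle$. Also
$$(z-x_v)(g_v-\tau\gamma_{vw}g_w)=(\Gamma+\tau\Delta_w)y_v+\tau\delta_{vw}.$$
By Step 1, this vector lies in the column space of $\Gamma+\tau\Delta_w$. By uniqueness, the substitution $t_w\mapsto t_w+t$ fixes $x_v$. This holds for every $w$, so $x_v\in\Omega$. ∎

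**Proposition 11.** Let $\Omega\supseteq K$ be a field over which the $d_v$ are indeterminates. Let $S$ be a set of $7c+2$ indices, and let $z$ be a diagonal $S\times S$ matrix with distinct entries in $\Omega$. Suppose that $[z,G[S,S]]$ has rank at most $c$. Then there is a diagonal matrix $X$ over $K$ with $\operatorname{rank}[X,A]\le5c$ that takes at least $5c+2$ values on $S$.

*Proof.* By (2), Lemma 10 applies with
$$U=\Omega^S,\quad Z=\{1,\dots,n\},\quad t_v=d_v,\quad g_v=G[S,v],\quad \gamma=G,\quad \Gamma=[z,G[S,S]].$$
Let $R$ be the set of non-regular indices. Then $\operatorname{rank}G[S,R]\le2c$. The matrix $G[S,S]$ is nonsingular by the nullity theorem, so $S'=S\setminus R$ has at least $5c+2$ elements. For $u\in S'$, the vector $(z-z_u)g_u$ is a column of $\Gamma$, so $x_u=z_u$.

By Lemma 3 there is a set $Y\supseteq R$, disjoint from $S'$, with $\operatorname{rank}G[Y,\bar Y]=\rho(Y)\le2c$. Let $X$ have entry $x_v$ for $v\notin Y$ and entry $0$ for $v\in Y$. The four blocks of $[X,G]$ have ranks at most $c$, $2c$, $2c$ and $0$. Hence $\operatorname{rank}[X,A]=\operatorname{rank}[X,G]\le5c$.

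This rank bound, together with the distinctness of the entries on $S'$, is a finite system of equations and inequations over $K$. It has a solution over $\Omega$, so it has one over $K$ by the Nullstellensatz. ∎

## 5 Nodes on a linked set

We prove Proposition 8 by contradiction. Passing to a limit lets us replace "bounded rank" by "finite rank".

### 5.1 A limit matrix

Suppose the proposition fails for some $k$. For each $m\ge2k$, choose a counterexample $A_m$ over a field $K_m$, with a linked set $W_m$ of size $m$. Let $\Omega_m$ be an algebraic closure of $K_m(D)$.

Take ultraproducts along a non-principal ultrafilter on the integers $m$. The fields $K_m\subseteq K_m(D)\subseteq\Omega_m$ give fields $K^*\subseteq L^*\subseteq\Omega$, with $K^*$ infinite and $\Omega$ algebraically closed. The index sets give a set $V$, and the shifted inverses give a symmetric $V\times V$ matrix $G$ over $L^*$. The $j$-th elements of the sets $W_m$, for $j=1,2,\dots$, give a countably infinite set $W\subseteq V$. Łoś's theorem yields the following properties.

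- **(a)** $G[I,J]$ is nonsingular for all disjoint finite $I,J\subseteq W$ of equal size.
- **(b)** For each $w\in V$, there is a derivation $\partial_w$ of $L^*$ satisfying (2).
- **(c)** For each finite $Z\subseteq V$ and each diagonal $T$ on $Z$ over $K^*$, there is an automorphism $\sigma_T$ of $\Omega$ that sends $G$ to the matrix $G(T)$ given by the right side of (1).
- **(d)** There are disjoint $k$-sets $I,J\subseteq W$ and a nonzero matrix $M$ over $L^*$ such that
$$\sum_{i\in I,\,j\in J}M_{ij}G_{iv}G_{vj}=0\qquad\text{for all }v\in V.$$

For (c), extend the shift $D\mapsto D+T$ to $\Omega_m$ in each example. For (d), form $I,J$ from the first $2k$ elements of $W_m$, and take a nonzero polynomial $F$ of least degree with $F(G[I,J])=0$. Since $K_m$ is perfect, minimality implies that $F$ has a nonzero partial derivative, and that this derivative does not vanish at $G[I,J]$. Let $M$ be the gradient of $F$ at $G[I,J]$, and apply $\partial_v$ to the equation.

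Let $\Sigma$ be the group generated by the $\sigma_T$. Every element of $\Sigma$ changes $G$ by a matrix of finite rank.

Now fix a non-principal ultrafilter on $W$, to which "almost all" refers for elements of $W$. Let $\mathcal H$ be the ring of functions $W\to\Omega$ up to equality almost everywhere. It is an algebraically closed field containing $\Omega$. For $v\in V$, let $g_v\in\mathcal H$ be the class of $u\mapsto G_{uv}$. By (a), the elements $g_w$ with $w\in W$ are linearly independent over $\Omega$.

Let $\mathcal L$ be the field of families $(f_w)_{w\in W}$ in $\mathcal H$, again up to equality almost everywhere. The map $\varphi\otimes\psi\mapsto(\psi(w)\varphi)_w$ embeds the ring
$$\mathcal S=\mathcal H\otimes_\Omega\mathcal H$$
in $\mathcal L$. For a finite-dimensional $E\subseteq\mathcal H$, a family $(f_w)$ lies in $E\otimes\mathcal H$ exactly when $f_w\in E$ for almost all $w$.

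We regard $G$ as the element $(g_w)_w$ of $\mathcal L$. Linear independence shows that $G\notin\mathcal S$. The group $\Sigma$ acts entrywise on $\mathcal H$, $\mathcal S$ and $\mathcal L$. It preserves tensor ranks, and $\sigma G-G\in\mathcal S$ for all $\sigma\in\Sigma$. Hence the *ideal of denominators*
$$\mathfrak a=\{\Theta\in\mathcal S:\Theta G\in\mathcal S\}$$
is a proper, $\Sigma$-stable ideal of $\mathcal S$. Products in $\mathcal S$ and $\mathcal L$ correspond to entrywise products of matrices.

### 5.2 A first denominator

**Lemma 12.** There are symmetric tensors $B\ne0$ and $N$ in $\mathcal S$ with $BG=N$. There is also a finite-dimensional $E\subseteq\mathcal H$ such that
$$B^2\,(g_w\otimes g_w)\in E\otimes\mathcal H+\mathcal H\otimes E\qquad\text{for all }w\in W.$$

*Proof.* Applying $\partial_u$ to (d) gives $B_{uv}G_{uv}=N_{uv}$, where
$$B_{uv}=\sum M_{ij}(G_{iu}G_{vj}+G_{iv}G_{uj}),\qquad N_{uv}=\sum(\partial_uM_{ij})\,G_{iv}G_{vj}.$$
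Both matrices have finite rank. The matrix $B$ is symmetric, hence so is $N$. The tensor $B=\sum M_{ij}(g_i\otimes g_j+g_j\otimes g_i)$ is nonzero by linear independence.

Apply $\partial_w$ to $B_{uv}G_{uv}=N_{uv}$ and multiply by $B_{uv}$:
$$B_{uv}^2\,G_{uw}G_{wv}=(\partial_wB_{uv})N_{uv}-B_{uv}\,\partial_wN_{uv}.$$
Write $B=\sum\varphi_a\otimes\psi_a$ and $N=\sum\eta_b\otimes\theta_b$, using functions with values in $L^*$. Each term on the right has an undifferentiated left factor $\varphi_a\eta_b$ or an undifferentiated right factor $\psi_a\theta_b$. Let $E$ be the span of these products. ∎

In particular, $\mathfrak a=(B\mathcal S:N)$ is nonzero and invariant under exchange of the two tensor factors.

**Lemma 13.** Let $\Theta\in\mathcal S$ have rank $b$ and spans $\Phi,\Psi$. Let $E\subseteq\mathcal H$ be finite-dimensional, and assume that $\Theta\,(g_w\otimes g_w)\in E\otimes\mathcal H+\mathcal H\otimes E$ for all $w\in W$. Then there are $\mathcal H$-bases $(\varphi_a)$ of $\Phi\otimes\mathcal H$ and $(\psi_a)$ of $\Psi\otimes\mathcal H$ such that:

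- $\Theta\otimes1=\sum_{a=1}^b\varphi_a\otimes_{\mathcal H}\psi_a$ in $\Phi\otimes\Psi\otimes\mathcal H$;
- for each $a$, at least one of $\varphi_aG$ and $\psi_aG$ lies in $E\otimes\mathcal H$.

*Proof.* Fix $w$. Choose a basis $(\varphi_{a,w})_a$ of $\Phi$ that extends a basis of $\{\varphi\in\Phi:\varphi g_w\in E\}$, and write $\Theta=\sum_a\varphi_{a,w}\otimes\psi_{a,w}$. For the added basis vectors, the elements $\varphi_{a,w}g_w$ are independent modulo $E$. The hypothesis then forces $\psi_{a,w}g_w\in E$ for these $a$.

Put $\varphi_a=(\varphi_{a,w})_w$ and $\psi_a=(\psi_{a,w})_w$. For each $a$, one of the two alternatives holds for almost all $w$. ∎

### 5.3 The denominators come from a curve

We use fields of definition [Bou89, Ch. II, §8]. For an $\Omega$-space $U$ and an $\mathcal H$-subspace of $U\otimes_\Omega\mathcal H$, there is a smallest intermediate field $\mathcal F$ such that the subspace is spanned by elements of $U\otimes\mathcal F$. This field does not change when $\mathcal H$ is enlarged.

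Let $\mathcal F$ be the field of definition of $\mathfrak a$, with $\mathcal H$ acting on the right factor. It is $\Sigma$-stable. For every $\mathcal F$-linear map $\lambda:\mathcal H\to\mathcal F$, the map $\mathrm{id}\otimes\lambda$ sends $\mathfrak a$ into itself. By symmetry, so does $\lambda\otimes\mathrm{id}$. These maps do not increase rank, and every nonzero tensor has a nonzero image under some $\lambda\otimes\lambda'$. Hence
$$\text{the least rank of a nonzero element of }\mathfrak a\text{ is attained in }\mathcal F\otimes\mathcal F.\tag{7}$$

**Lemma 14.** The field $\mathcal F$ is finitely generated and of transcendence degree one over $\Omega$.

*Proof.* Choose a finitely generated $\Omega$-algebra $O\subseteq\mathcal H$ containing the spans of $B$ and $N$ and the space $E$ of Lemma 12. After inverting one element, we may assume that $\mathcal X=\operatorname{Spec}O$ is smooth. Let $d$ be its dimension and $\mathcal H_0$ its function field.

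The ring $\mathcal S$ is flat over $O\otimes O$ and over $O\otimes\mathcal H$. So $\mathfrak a$ is generated by the colon ideal $(B:N)$ of either ring. The first ring gives $\mathcal F\subseteq\mathcal H_0$, so $\mathcal F$ is finitely generated. Also $\mathcal F\ne\Omega$, since otherwise (7) would put a unit in $\mathfrak a$.

In the second ring, $(B:N)$ is the ideal of the polar divisor of the rational function $G=N/B$ on the smooth variety $\mathcal X_{\mathcal H}$. Let $P_1,\dots,P_\ell$ be the components of this divisor, and let $\mathcal C\subseteq\mathcal H$ be the compositum of their fields of definition. The ideal of the divisor is a product of powers of the ideals of the $P_j$, so $\mathcal F\subseteq\mathcal C$. Hence some component, say $P_1$, is not defined over $\Omega$.

Apply Lemma 13 to $B^2$. On $\mathcal X_{\mathcal H}\times\mathcal X_{\mathcal H}$ it gives
$$B(p,p')^2=\sum_a\varphi_a(p)\,\psi_a(p').$$
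In each term, one factor has a regular product with $G$, so it vanishes on every $P_j$. Therefore $B$ vanishes on $P_1\times P_j$ for all $j$.

Let $p$ be a generic point of $P_1$ over $\mathcal H$, with coordinates in a larger algebraically closed field. Since the hypersurface $P_1$ is not defined over $\Omega$, the point $p$ is generic in $\mathcal X$ over $\Omega$. So $B(p,\cdot)$ is a nonzero function, and each $P_j$ is a component of its zero set. It follows that every element of $\mathcal C$ is algebraic over $\Omega(p)$. Thus
$$d=\operatorname{trdeg}_\Omega\mathcal C(p)=\operatorname{trdeg}_\Omega\mathcal C+\operatorname{trdeg}_{\mathcal C}\mathcal C(p)\ge\operatorname{trdeg}_\Omega\mathcal C+d-1.$$
So $\mathcal F$ has transcendence degree at most one. It has degree exactly one because $\mathcal F\ne\Omega$. ∎

**Lemma 15.** For $\Theta\in\mathfrak a\cap(\mathcal F\otimes\mathcal F)$, the ranks of the tensors $(\sigma\Theta)G$, for $\sigma\in\Sigma$, are bounded.

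*Proof.* Let $\mathcal Y$ be the smooth projective curve with function field $\mathcal F$. Choose a normal projective model $\mathcal X'$ of $\mathcal H_0$ with a morphism $\pi:\mathcal X'\to\mathcal Y$. For a divisor $Q$, write $H^0(Q)$ for the finite-dimensional space of functions $e$ with $e=0$ or $\operatorname{div}e+Q\ge0$.

For a prime divisor $P$ of $\mathcal X'$, let $\nu_P$ be the order along $P\times\mathcal X'$. On a nonzero tensor of $\mathcal H_0\otimes\mathcal H_0$, it equals the least order along $P$ of an element of the left span. This follows by writing the tensor with linearly independent right factors. Put $R=-\sum_P\nu_P(G)P$, a finite sum.

The left span of $\Theta$ lies in $H^0(Q)$ for some divisor $Q$ on $\mathcal Y$. Each $\sigma\in\Sigma$ preserves $\mathcal F$ and $\Omega$, so it permutes the points of $\mathcal Y$. The left span of $\sigma\Theta$ therefore lies in $H^0(\sigma Q)$, and $\deg\sigma Q=\deg Q$.

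The tensor $\Xi=(\sigma\Theta)G\in\mathcal S$ satisfies $B\,\Xi=(\sigma\Theta)N$.Applying an $\mathcal H_0$-linear retraction $\mathcal H\to\mathcal H_0$ to both factors shows that $\Xi\in\mathcal H_0\otimes\mathcal H_0$. Since $\nu_P(\Xi)=\nu_P(\sigma\Theta)+\nu_P(G)$, the left span of $\Xi$ lies in $H^0(R+\pi^*\sigma Q)$.

Fix a divisor $Q_0$ on $\mathcal Y$ of degree $\deg Q+\operatorname{genus}(\mathcal Y)$. By the Riemann–Roch theorem, $Q_0-\sigma Q$ is linearly equivalent to an effective divisor. Hence $\operatorname{rank}\Xi\le\dim H^0(R+\pi^*Q_0)$, which is independent of $\sigma$. ∎

### 5.4 A Cauchy denominator

**Lemma 16.** There is $z\in\mathcal F\setminus\Omega$ such that $z\otimes1-1\otimes z\in\mathfrak a$.

*Proof.* Let $b$ be the least rank of a nonzero element of $\mathfrak a$. Tensors of rank one are units, so $b\ge2$. By (7), some $\Theta\in\mathfrak a\cap(\mathcal F\otimes\mathcal F)$ has rank $b$. By Lemma 15, we may choose $\Theta$ in its $\Sigma$-orbit so that $\operatorname{rank}(\Theta G)$ is maximal.

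Let $w\in W$, and let $\sigma$ be the automorphism that shifts $d_w$ by $t\in K^*$. By (2),
$$\operatorname{rank}\big(\Theta G-\tau\,\Theta\,(g_w\otimes g_w)\big)=\operatorname{rank}(\Theta\,\sigma G)=\operatorname{rank}\big((\sigma^{-1}\Theta)G\big)\le\operatorname{rank}(\Theta G).$$
This holds for infinitely many $\tau$. By (T), Lemma 13 applies to $\Theta$, with $E$ the sum of the two spans of $\Theta G$.

Suppose $b\ge3$. Then two of the $\varphi_a$, or two of the $\psi_a$, belong to $\mathfrak a$. Consider the first case, the other being the same, and fix a hyperplane $\Phi'\subset\Phi$. Some nonzero $\mathcal H$-linear combination of these two elements lies in $\Phi'\otimes\mathcal H$. It is an element of $\mathfrak a$ of rank less than $b$, a contradiction.

So $b=2$. Dividing $\Theta$ by a unit gives $x\otimes1-1\otimes y\in\mathfrak a$, with $x,y\in\mathcal F\setminus\Omega$. By symmetry, $y\otimes1-1\otimes x\in\mathfrak a$. Hence $z\otimes1\equiv1\otimes z$ modulo $\mathfrak a$ both for $z=x+y$ and for $z=xy$. These cannot both lie in $\Omega$, because $x$ is transcendental over $\Omega$. ∎

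### 5.5 Return to finite matrices

*Proof of Proposition 8.* For $z$ as in Lemma 16, put
$$\Gamma=(z\otimes1-1\otimes z)\,G\in\mathcal S.$$
Then $\Gamma^{\mathsf T}=-\Gamma$. Let $E$ be its span, $c=\dim E$ and $c'=\dim(E+zE)$. By Lemma 15, we may choose $z$ in its $\Sigma$-orbit so that $(c,c')$ is lexicographically maximal.

Represent $z$ by a function $u\mapsto z_u$. For almost all $u\in W$,
$$(z-z_u)g_u\in E\qquad\text{and}\qquad g_u\notin E+zE.\tag{8}$$
The first condition holds because $\Gamma\in E\otimes\mathcal H$, and the second by linear independence. Since $z\notin\Omega$, we can choose a set $S$ of $7c+2$ such indices on which the $z_u$ are distinct. Let $z_S=\operatorname{diag}(z_u)_{u\in S}$.

**Varying finitely many diagonal entries.** Let $Z$ be any finite set with $S\subseteq Z\subseteq V$, and let $T=\operatorname{diag}(t_v)_{v\in Z}$ have indeterminate entries. Formula (1) defines $G(T)$, its columns $g_v(T)$, and $\Gamma(T)=(z\otimes1-1\otimes z)G(T)$. They are rational in $T$ and defined at $T=0$. By (2), the hypothesis of Lemma 10 holds with $U=\mathcal H$ and $\gamma=G(T)[Z,Z]$. Let $E(T)$ be the span of $\Gamma(T)$.

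For a value $T_0$ over $K^*$, the tensor $\Gamma(T_0)$ is the image under $\sigma_{T_0}$ of the tensor attached to $\sigma_{T_0}^{-1}z$. These values $T_0$ are Zariski dense. So the pair $\big(\dim E(T),\ \dim(E(T)+zE(T))\big)$ is lexicographically at most $(c,c')$.

Rank cannot increase under specialization. Hence $\dim E(T)=c$, and $E(T)$ has a basis, made of columns of $\Gamma(T)$, that specializes to a basis of $E$. It also follows that $\dim(E(T)+zE(T))\le c'$.

Let $u\in S$. By (8), this basis, its product by $z$, and $g_u(T)$ together have rank $c'+1$ at $T=0$. So $u$ is regular. Lemma 10 gives $x_u\in\Omega$ with $(z-x_u)g_u(T)\in E(T)$. Setting $T=0$ and comparing with (8) gives $x_u=z_u$. The rank bound of Lemma 10 now yields
$$\operatorname{rank}\big[z_S,\;G(T)[S,S]\big]\le c.\tag{9}$$

**Varying all diagonal entries.** For almost all $m$, the set $S$ corresponds to a subset $S_m\subseteq W_m$ of the same size. In the $m$-th example, the field $K_m(G[S_m,S_m])$ has transcendence degree at most $|S|^2$. Choose a transcendence basis of $K_m(D)$ over this field among the $d_v$. Let $Z_m$ consist of $S_m$ and the indices outside that basis. Then $|Z_m|\le|S|+|S|^2$, so the sets $Z_m$ define a finite set $Z\subseteq V$.

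For this $Z$, condition (9) amounts to finitely many polynomial equations, with integer coefficients, in the entries of $z_S$ and $G[Z,Z]$. By Łoś's theorem, it holds in almost every example, with distinct nodes in $\Omega_m$. Fix such an example with $m>10c$, and drop the subscript from $S_m$ and $Z_m$.

Let $\mathcal V$ be the irreducible variety over $K_m$ whose generic point is $G[S,S]$. The $d_v$ with $v\notin Z$ are algebraically independent over $K_m(G[S,S])$. So $G[S,S]$ still has transcendence degree $\dim\mathcal V$ over $K_m(d_v:v\notin Z)$. The elements $d_v+t_v$, for $v\in Z$, are algebraically independent over $\Omega_m$. Hence the point $G(T)[S,S]$ of $\mathcal V$ has transcendence degree $\dim\mathcal V$ over $\Omega_m$, and is generic over that field.

Therefore (9) holds on all of $\mathcal V$. In particular, it holds for $(A_m+D')^{-1}[S,S]$, where $D'$ consists of new indeterminates over $\Omega_m$. Proposition 11 gives the conclusion of Proposition 8 for $A_m$ and $W_m$, with $q=5c<m/2$. This contradicts the choice of the example. ∎

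This completes the proof of Theorem 4.

## 6 Non-symmetric matrices

Symmetry cannot simply be dropped from part 1 of Theorem 4. Let $A=\left(\begin{smallmatrix}0&B\\0&0\end{smallmatrix}\right)$ with $B$ of size $p\times p$. The off-diagonal entries of $G$ are $0$ or $-B_{ij}/(d_id_{p+j})$, so there is no free block of size 2. On the other hand, suppose $A$ has order $r$. By Lemma 6, some $X_C$ has $x_i\ne x_{p+j}$ for at least $p^2/2$ pairs $(i,j)$. The corresponding entries of $B$ depend on at most $2p(r+1)$ parameters. For generic $B$ this forces $r\ge p/4-1$.

The classification does extend when the transpose is allowed to take part. For any $A\in K^{n\times n}$, put
$$\widehat A=\begin{pmatrix}0&A&\mathrm{Id}\\A^{\mathsf T}&0&\mathrm{Id}\\ \mathrm{Id}&\mathrm{Id}&0\end{pmatrix}.$$

**Corollary 17.** If $\widehat A$ has no free block of size $k$, then $A$ has order at most $3f(k)$ on some displacement tree. If $A$ has order at most $r$ on some displacement tree, then $\widehat A$ has no free block of size $\max(2r,6)+1$.

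*Proof.* For the first claim, take the tree that Theorem 4 gives for $\widehat A$, and write $X_C=\operatorname{diag}(X_1,X_2,X_3)$. The matrices $X_1A-AX_2$, $X_2-X_3$ and $X_3-X_1$ are blocks of $[X_C,\widehat A]$. Hence
$$[X_1,A]=(X_1A-AX_2)+A(X_2-X_3)+A(X_3-X_1)$$
has rank at most $3f(k)$. Intersect the clusters with the first $n$ indices. To each resulting set of two or more elements, attach the matrix $X_1$ of the smallest cluster that produces it. This is a displacement tree for $A$.

For the second claim, replace each index by its three copies, and each $X_C$ by $\operatorname{diag}(X_C,X_C,X_C)$. The commutators with $\widehat A$ have rank at most $2r$. Then split each triple into leaves. The diagonal matrix for such a split differs from a scalar matrix in three entries, so its commutator has rank at most 6. Part 2 of Theorem 4 concludes. ∎

The classification does not cover structures that arbitrary diagonal shifts destroy, such as Toeplitz structure. Nor does it cover structures that leave large blocks free. The limit argument gives no explicit bound on $f$, and we give no fast algorithm for finding the tree or the generator of an inverse. It remains open whether $f$ can be taken polynomial, and whether the generation and product algorithms of [PSV23] extend to displacement trees at comparable cost.
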